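\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Superlinear Convergence of the BFGS Method for Monotone Variational Inequalities with Nonsymmetric Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms for monotone variational inequalities replace a nonsymmetric Jacobian by a symmetric BFGS matrix. We ask whether such an iteration can converge superlinearly, and show that it can, with Q-order greater than one. On every nonsymmetric strongly monotone affine equation in the plane, unit-step BFGS converges with Q-order $1+\sqrt2$ from almost every initial point and matrix, whereas the order in the symmetric case is one. It converges from all initial data exactly when the sector angle of the Jacobian is less than $\pi/6$. In every dimension $n\ge2$, each such equation has an open set of initial data on which the Q-order is the positive root of $\tau^{2n-1}=\tau^2+3\tau+1$. We also obtain exact orders on open sets for the regularized iteration and for nonlinear mappings. Along these runs the preconditioned Jacobian tends to a single unipotent Jordan block. For affine problems on arbitrary closed convex sets, we prove a global linear rate that is sharp to first order in the asymmetry.
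\end{abstract}

\section{Introduction}

Given a nonempty closed convex set $C\subseteq\R^n$ and a monotone mapping $F:\R^n\to\R^n$, the variational inequality VIP$(F,C)$ asks for a point $x^*\in C$ with
\begin{equation}\label{VIP}
\langle F(x^*),x-x^*\rangle\ge0,\quad\forall\,x\in C.
\end{equation}
If the Jacobian of $F$ is symmetric everywhere, then \eqref{VIP} is a convex minimization problem. In games and equilibrium models it is usually not symmetric.

The symmetric BFGS update is nevertheless attractive, because it turns each subproblem into the minimization of a convex quadratic over $C$. Zhou and Li \cite{ZL} combined it with hyperplane projections for monotone equations, and Abdi and Shakeri \cite{AS} did so for variational inequalities. Ye, Li and Han \cite{YLH} added a merit function test to the framework of Solodov and Svaiter \cite{SS}, so that their inexact regularized quasi-Newton method (IRQN) can accept unit steps. Their local analysis assumes that the matrices $B_k$ stay well conditioned and that
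\begin{equation}\label{DM}
\|(B_k-F'(x_k))s_k\|\le\delta_k\|s_k\|
\end{equation}
with small $\delta_k$, where $s_k$ is the step. Their experiments use BFGS, on nonsymmetric problems among others. This raises a question: \emph{can BFGS produce \eqref{DM} with $\delta_k\to0$ when $F'(x^*)$ is not symmetric?}

The classical theory \cite{BDM,DM} does not apply, since it treats $F'(x^*)$ as a symmetric target for $B_k$. The superlinear result of Li and Fukushima \cite{LF} also concerns symmetric equations. For nonsymmetric monotone equations, Jiang and Mokhtari \cite{JM} obtained superlinear rates with nonsymmetric matrices. For saddle point problems, Liu and Luo \cite{LL} applied symmetric updates to the square of the Hessian. Even for minimization, known doubly exponential rates for BFGS use line searches, as in Ritter \cite{Ri}, or specially computed curvature pairs, as in Kumada, Marumo and Takeda \cite{KMT}. With exact line searches the Q-order can still be one \cite{LLW}. We know of no superlinear convergence result for the ordinary BFGS iteration with a nonsymmetric Jacobian.

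We answer the question affirmatively. Theorem~\ref{thm-plane} classifies all unit-step runs on affine equations in the plane. Almost all of them have Q-order $1+\sqrt2$, however large the nonzero skew part is. Theorem~\ref{thm-linear} bounds the rate of every run on affine problems of moderate asymmetry, in any dimension and with any constraint set. Theorem~\ref{thm-local} gives exact Q-orders on open sets of initial data in every dimension, and it covers IRQN itself. The explanation is that $I-B_k^{-1}F'(x^*)$, which cannot tend to zero, tends to a nonzero nilpotent matrix. No such limit exists in the symmetric case. We do not prove an almost-everywhere statement for $n\ge3$.

Some ideas have earlier counterparts. Powell \cite{Po} studied unit-step BFGS on symmetric planar problems through scalar recurrences, and Ge and Powell \cite{GP} studied the limits of the matrices in minimization. Theorem~\ref{thm-linear} uses the trace and determinant technique of Byrd and Nocedal \cite{BN}. The two-step shift behind Theorem~\ref{thm-local} resembles the mechanism in Gay's $2n$-step termination theorem for Broyden's method \cite{Gay}.

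Section 2 collects definitions and Section 3 describes the iteration. Sections 4 and 5 treat global and local convergence. Section 6 works through two examples, and Section 7 concludes.

\medskip\noindent
Notations. $\|\cdot\|$ is the Euclidean norm or its operator norm. $P_C$ and $N_C$ are the projection onto $C$ and the normal cone. We write $B\succ0$ if $B$ is symmetric positive definite, and then $\|x\|_B^2=x^\top Bx$. The adjugate of $M$ is $\adj M$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$, and $a\sim b$ means $a/b\to1$.

\section{Preliminaries}

Throughout, $A=F'(x^*)=S+K$, where $S\succ0$ and $K^\top=-K$.

\begin{definition}
The \emph{asymmetry} of $A$ is $\kappa=\|S^{-1/2}KS^{-1/2}\|$, and its \emph{sector angle} is $\phi=\arctan\kappa$.
\end{definition}

\begin{definition}
A sequence $x_k\to x^*$ with $x_k\ne x^*$ has \emph{Q-order} $\tau$ if
\[
\log\|x_{k+1}-x^*\|\,/\log\|x_k-x^*\|\to\tau .
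\]
\end{definition}

In that case $\|x_{k+1}-x^*\|/\|x_k-x^*\|^p$ tends to $0$ for $p<\tau$ and to $\infty$ for $p>\tau$.

For $B\succ0$ and $y^\top s>0$, the BFGS update is
\[
B_+=\mathcal U(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.
\]
It is standard \cite{BN} that $B_+\succ0$, $B_+s=y$, and
\begin{equation}\label{trdet}
\det B_+=\frac{y^\top s}{s^\top Bs}\det B,\qquad
\tr B_+=\tr B-\frac{\|Bs\|^2}{s^\top Bs}+\frac{\|y\|^2}{y^\top s}.
\end{equation}

\section{Regularized BFGS Method with Unit Steps}

Fix $\alpha>0$ and $\nu\ge0$. We study the following iteration.

\medskip\noindent\textbf{Algorithm 1.}

\noindent\textbf{S0.} Choose $x_0\in C$ and $B_0\succ0$. Set $k=0$.

\noindent\textbf{S1.} Stop if $x_k$ solves \eqref{VIP}. Otherwise set $\mu_k=\nu\alpha\|x_k-P_C(x_k-F(x_k)/\alpha)\|$.

\noindent\textbf{S2.} Find the unique $x_{k+1}=x_k+s_k$ with $0\in F(x_k)+(B_k+\mu_kI)s_k+N_C(x_{k+1})$.

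\noindent\textbf{S3.} Set $y_k=F(x_{k+1})-F(x_k)$ and $B_{k+1}=\mathcal U(B_k,s_k,y_k)$. Increase $k$ and return to \textbf{S1}.

\medskip
For $\nu=0$ this is the ordinary unit-step BFGS method. It is then invariant under the substitution $x=Z\tilde x$, $\tilde F=Z^\top F$, $\tilde B=Z^\top BZ$ for invertible $Z$. This substitution replaces $A$ by $Z^\top AZ$ and preserves $\kappa$.

\begin{remark}\label{rem-irqn}
For $\nu=1$, Algorithm 1 coincides with IRQN as implemented in \cite[Section 6]{YLH}, with exact subproblem solutions and zero stopping tolerance, as long as the merit test and the cautious update test
\begin{equation}\label{tests}
f_\alpha(x_{k+1})\le\gamma f_\alpha(x_k),\qquad y_k^\top s_k\ge h\mu_k^{h'}\|s_k\|^2
\end{equation}
are passed. Here $\gamma\in(0,1)$ and $h,h'>0$ are parameters, and
$f_\alpha(x)=\max_{y\in C}\{\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\}$.
If $C=\R^n$, then $f_\alpha=\|F\|^2/(2\alpha)$ and $\mu_k=\nu\|F(x_k)\|$.
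\end{remark}

\section{Global Convergence}

In this section $F$ is affine and $\nu=0$. We begin with $C=\R^2$. By invariance we may take $A$ to be the rotation through the angle $\phi$. Then
\begin{equation}\label{normal}
\det A=1,\qquad A_{21}-A_{12}=b:=2\sin\phi .
\end{equation}
Write $[p,q]$ for the determinant with columns $p,q$. We have $F(x_{k+1})=(A-B_k)s_k$ and $(A-B_k)s_{k-1}=0$. Hence a run that does not terminate has $[s_{k-1},s_k]\ne0$ for all $k\ge1$, and we can define
\[
D_k=\det B_k,\quad
u_k=\frac{y_{k-1}^\top s_k}{[s_{k-1},s_k]},\quad
W_k=\frac{[B_ks_k,y_k]}{s_k^\top B_ks_k},\quad
\rho_k=\frac{\|x_{k+1}-x^*\|_S}{\|x_k-x^*\|_S}.
\]
The next lemma shows that $|W_k|$ never increases.

\begin{lemma}\label{lem-plane}
Consider a run that does not terminate. Omit the index $k\ge1$ and write $+$ for $k+1$. Then
\begin{gather}
W=\frac{(1-D)u+bD}{u^2+D}\ne0,\qquad
\rho^2=\frac{(1-D)^2+b^2D}{u^2+buD+D^2},\label{Wrho}\\
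D_+=1-uW,\qquad u_+=D_+\frac{1-D-bu}{(1-D)u+bD},\label{map}\\
(1-D_+)u_+=D_+(W-b),\qquad W_+=\frac{D_+}{u_+^2+D_+}\,W.\label{lyap}
\end{gather}
\end{lemma}

\begin{proof}
Substitutions with $\det Z=1$ preserve \eqref{normal} and all four quantities. Choose one for which $s_{k-1}$ lies on the first axis and $B=\operatorname{diag}(1,D)$. The secant equation and \eqref{normal} then give
\begin{equation}\label{frame}
A=\begin{pmatrix}1&-b\\0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&D\end{pmatrix},\qquad
s=m\begin{pmatrix}u\\1\end{pmatrix}.
\end{equation}
By homogeneity let $m=1$. Then
\[
y=(u-b,1)^\top,\qquad F(x)=-(u,D)^\top,\qquad F(x_+)=(-b,1-D)^\top .
\]
Since $\|x-x^*\|_S^2=F(x)^\top A^{-1}F(x)$, both formulas in \eqref{Wrho} follow. By \eqref{trdet},
\[
D_+=D(u^2-bu+1)/(u^2+D)=1-uW.
\]
From $B_+s=y$ and $B_+s_+=Bs-y$ we obtain
\[
y^\top s_+=s^\top(Bs-y)=-(1-D-bu),\qquad
D_+[s,s_+]=[y,Bs]=-(u^2+D)W.
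\]
This proves $W\ne0$ and the formula for $u_+$. Since $W-b=u(1-D-bu)/(u^2+D)$, the first identity in \eqref{lyap} follows. Substituting it into the formula \eqref{Wrho} for $W_+$ gives the second.
\end{proof}

\begin{theorem}\label{thm-plane}
Let $C=\R^2$ and $\nu=0$, and let $F$ be affine with $0<\phi<\pi/2$. Every run of Algorithm 1 satisfies exactly one of the following.
\begin{description}
\item[(i)] It terminates at $x^*$.
\item[(ii)] $\rho_k\to2\sin\phi$.
\item[(iii)] It converges to $x^*$ with Q-order $1+\sqrt2$, and $\rho_{k+2}\sim\rho_{k+1}^2\rho_k/(4\sin^2\phi)$.
\end{description}
Case (iii) occurs for Lebesgue almost every $(x_0,B_0)$, and some runs have $\rho_k=2\sin\phi$ for all $k$. In particular, all runs converge to $x^*$ if and only if $\phi<\pi/6$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Consider a run that does not terminate. By \eqref{lyap}, $W_k$ has constant sign and nonincreasing modulus, so it has a limit $W_\infty$. By \eqref{map} and \eqref{lyap},
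\[
(1-D_{k+1})^2=u_k^2W_k^2=D_kW_k(W_{k-1}-W_k)=o(D_k).
\]
Thus $D_{k+1}\le1+\sqrt{D_k}$ for large $k$. So $D_k$ is bounded, and the same identity gives $D_k\to1$.

If $W_\infty\ne0$, then $W_k/W_{k-1}\to1$, which forces $u_k\to0$. By \eqref{Wrho}, $\rho_k\to b$. This is case (ii).

\textbf{Step 2.} If $W_\infty=0$, then $(1-D_k)u_k\to-b$ by \eqref{lyap}. Hence $|u_k|\to\infty$ and $\rho_k\sim b/|u_k|\sim|1-D_k|$. Therefore
\[
\frac{\rho_{k+2}}{\rho_{k+1}}\sim\left|\frac{u_{k+1}W_{k+1}}{u_kW_k}\right|
\sim\frac1{|u_ku_{k+1}|}\sim\frac{\rho_k\rho_{k+1}}{b^2}.
\]
The numbers $\zeta_k=-\log(\rho_k/b)$ tend to infinity and satisfy $\zeta_{k+2}=2\zeta_{k+1}+\zeta_k+o(1)$. So $d_k=\zeta_{k+1}-(1+\sqrt2)\zeta_k$ satisfies $d_{k+1}=(1-\sqrt2)d_k+o(1)$, and $d_k\to0$. Thus $\log\rho_{k+1}/\log\rho_k\to1+\sqrt2$. The Stolz--Ces\`aro theorem now gives the Q-order in (iii).

\textbf{Step 3.} Let $\Phi(u,D)=(u_+,D_+)$ be the rational map \eqref{map}. For any $u$ and $D>0$ we may use \eqref{frame} as initial data, and the computation in Lemma~\ref{lem-plane} then applies at $k=0$ as well. The point $(0,1)$ is fixed by $\Phi$ and gives a run with $\rho_k=b$ for all $k$.

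In the coordinates $(u,1-D)$, the derivative of $\Phi$ at this point is
$\left(\begin{smallmatrix}-1&1/b\\ b&0\end{smallmatrix}\right)$, with eigenvalues $(-1\pm\sqrt5)/2$. The point is therefore a hyperbolic saddle. By the stable manifold theorem, every orbit converging to it eventually lies on a fixed $C^1$ curve $\Gamma$. By Step 1, this applies to every run of type (ii).

For each $k\ge1$, the map $(x_0,B_0)\mapsto(u_k,D_k)$ is rational. On the family \eqref{frame} it equals $\Phi^k$, so its derivative has rank two at one point, and hence almost everywhere. The preimage of $\Gamma$ is thus a null set. Finally, $x_k-x^*$ is a rational function of $(x_0,B_0)$ that is nonzero on the run with $\rho_k\equiv b$. Its zero set is also null. Taking the union over $k$ shows that (i) and (ii) occur only on a null set.
\end{proof}

\begin{remark}
The asymmetry is the source of the high order. For $b=0$, \eqref{map} becomes
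\[
1-D_{k+1}=(1-D_k)\frac{u_k^2}{u_k^2+D_k},\qquad u_ku_{k+1}=D_{k+1}.
\]
Then $D_k$ moves monotonically towards $1$ and $u_{k+2}/u_k=D_{k+2}/D_{k+1}$, so $|u_k|\asymp1$. By \eqref{Wrho}, $-\log\rho_k\asymp k$ for large $k$. Every run that does not terminate has Q-order one.
\end{remark}

For small asymmetry, the runs of type (ii) are nearly the slowest possible, whatever the dimension and the constraints.

\begin{theorem}\label{thm-linear}
Let $C\subseteq\R^n$ be nonempty, closed and convex, let $\nu=0$, and let $F$ be affine with $\kappa\le1/2$. Every run of Algorithm 1 either terminates or satisfies
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\kappa\sqrt{4+2\kappa}.
\]
In particular, every run converges to $x^*$ if $\kappa\le0.45$.
\end{theorem}

\begin{proof}
By invariance let $S=I$, so that $\|K\|=\kappa$. Suppose the run does not terminate. With $e_k=s_k/\|s_k\|$, put $q_k=e_k^\top B_ke_k$ and $t_k=\|B_ke_k-q_ke_k\|$.

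By \textbf{S2}, the vector $g_{k+1}=(A-B_k)s_k$ belongs to $(F+N_C)(x_{k+1})$. Strong monotonicity gives $\|x_{k+1}-x^*\|\le\|g_{k+1}\|$. For $k\ge1$ we have $g_k-F(x_k)\in N_C(x_k)$ and $-F(x_k)-B_ks_k\in N_C(x_{k+1})$. Monotonicity of $N_C$ yields $s_k^\top B_ks_k\le-g_k^\top s_k$, so $q_k\|s_k\|\le\|g_k\|$. Since $Ke_k\perp e_k$,
\begin{equation}\label{ratio}
\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le\frac{(q_k-1)^2+(t_k+\kappa)^2}{q_k^2}.
\end{equation}

Let a bar denote the mean over $k=1,\dots,m$, and let $m\to\infty$. By \eqref{trdet},
\[
\tr B_{k+1}\le\tr B_k+1+\kappa^2-q_k-t_k^2/q_k,\qquad \det B_{k+1}=\det B_k/q_k .
\]
In particular $\det B_{m+1}=O(m^n)$. With $\psi=q-1-\log q\ge0$, it follows that
\begin{equation}\label{means}
\overline{\log q}\ge-o(1),\qquad \overline q\le1+\kappa^2+o(1),\qquad
\overline{\psi+t^2/q}\le\kappa^2+o(1).
\end{equation}

We use the bound $(q-1)^2\le\frac23(1+2q)\psi$, familiar from proofs of Pinsker's inequality. It holds because $\psi-3(q-1)^2/(2+4q)$ vanishes at $q=1$ and has derivative $(q-1)^3/(q(1+2q)^2)$. Together with $(t+\kappa)^2\le(1+q)(t^2/q+\kappa^2)$, it bounds the numerator of \eqref{ratio} by
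\begin{equation}\label{factors}
\left(1+q+\tfrac13\max\{q-1,0\}\right)\left(\psi+t^2/q+\kappa^2\right).
\end{equation}
The same bound and the Cauchy--Schwarz inequality give $\overline{|q-1|}\le\sqrt{7/3}\,\kappa+o(1)$. Up to $o(1)$, the mean of the first factor in \eqref{factors} is therefore at most
\[
2+\kappa^2+\tfrac16\bigl(\kappa^2+\sqrt{7/3}\,\kappa\bigr)\le2+\kappa,
\]
and the mean of the second is at most $2\kappa^2$. Multiply \eqref{ratio} over $k$ and apply the arithmetic--geometric mean inequality to each factor. The first bound in \eqref{means} controls the denominators, and we obtain
$(\|g_{m+1}\|/\|g_1\|)^{2/m}\le2\kappa^2(2+\kappa)+o(1)$.
\end{proof}

\begin{remark}\label{rem-sharp}
Let $C=\R^n$, $S=I$ and $\kappa>0$. Then $K$ has an invariant plane on which its norm is $\kappa$. Taking $x_0-x^*$ in this plane and $B_0$ block diagonal, Theorem~\ref{thm-plane} gives a run with constant ratio $2\kappa/\sqrt{1+\kappa^2}$. Thus the worst linear rate is $2\kappa+O(\kappa^2)$, and convergence from all initial data fails whenever $\kappa\ge1/\sqrt3$.
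\end{remark}

\section{Local Convergence}

We now allow any dimension, regularization and nonlinear mappings. We take $C=\R^n$ and return to constraints in Remark~\ref{rem-poly}.

\begin{assumption}\label{ass}
Let $n\ge2$, let $F$ be $C^2$ near a zero $x^*$, and let $S\succ0$ and $K\ne0$. One of the following cases holds, and $\tau$ is the positive root of the corresponding equation.
\begin{description}
\item[(a)] $F$ is affine and $\nu=0$; \quad $\tau^{2n-1}=\tau^2+3\tau+1$.
\item[(b)] $F$ is affine and $\nu>0$; \quad $\tau^{2n}=\tau+2$.
\item[(c)] $F''(x^*)[d,d]\notin\R Ad$ for some $d$, and $\nu\ge0$; \quad $\tau^{2n+1}=2\tau+1$.
\end{description}
\end{assumption}

In each case $\tau>1$ is a simple root. By the triangle inequality, all other complex roots have smaller modulus. We first construct a matrix near which the $B_k$ will stay.

\begin{lemma}\label{lem-jordan}
Under Assumption~\ref{ass} there are $B_*\succ0$ and a unit vector $e_*$ with the following properties, where $N_*=I-B_*^{-1}A$.
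\begin{description}
\item[(i)] $N_*$ is nilpotent and $\ker N_*=\R e_*$.
\item[(ii)] $\adj(A-B_*)e_*\ne0$. In case (c), also $\adj(A-B_*)F''(x^*)[e_*,e_*]\ne0$.
\item[(iii)] If $P$ is a polynomial of degree less than $n$ and $AP(N_*)$ is skew-symmetric, then $P=0$.
\end{description}
\end{lemma}

\begin{proof}
Take a basis $v_1,\dots,v_n$. Since $S\succ0$, there is a unique $z_j\in v_j+\operatorname{span}(v_1,\dots,v_{j-1})$ with $z_j^\top Av_i=0$ for all $i<j$. It depends rationally on the basis. With $Z=(z_1,\dots,z_n)$, the matrix $T=Z^\top AZ$ is upper triangular, and its diagonal part $\Delta$ is positive definite. We claim that for some basis the numbers
\[
T_{j,j+1}\ (1\le j<n),\qquad z_n^\top z_1,\qquad\text{and in case (c)}\quad z_n^\top F''(x^*)[z_1,z_1]
\]
are all nonzero. By rationality it suffices to treat them one at a time.

Choose a plane $\Pi$ on which the form $p^\top Aq$ is not symmetric. The subspace $\{v:p^\top Av=0\ \forall p\in\Pi\}$ is complementary to $\Pi$. Take $v_1,\dots,v_{j-1}$ in this subspace and $v_j,v_{j+1}$ in $\Pi$. By uniqueness, $z_j$ and $z_{j+1}$ span $\Pi$. Since $T_{j+1,j}=0$, we must have $T_{j,j+1}\ne0$.

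For the other two numbers, let $d\ne0$ and $d'\notin\R Ad$. Choose $\ell\perp Ad$ with $\ell^\top d'\ne0$. Take a basis $v_1=d,v_2,\dots,v_{n-1}$ of $(A^\top\ell)^\perp$, and let $v_n=\ell$. Then $z_1=d$ and $z_n=\ell$, so $z_n^\top d'\ne0$. We can use $d'=d$ for a suitable $d$, since $A$ is not a multiple of $I$. In case (c) we can also use $d'=F''(x^*)[d,d]$. This proves the claim.

Set $B_*=Z^{-\top}\Delta Z^{-1}$ and $e_*=z_1/\|z_1\|$. Then $Z^{-1}N_*Z=I-\Delta^{-1}T$ is strictly upper triangular with nonzero superdiagonal entries, which gives (i). The right and left kernels of $A-B_*$ are spanned by $z_1$ and $z_n$. So its adjugate is a nonzero multiple of $z_1z_n^\top$, which gives (ii). In (iii), $Z^\top AP(N_*)Z=TP(I-\Delta^{-1}T)$ is both upper triangular and skew-symmetric. Hence $P(N_*)=0$, and $P=0$ by (i).
\end{proof}

For $B\succ0$ and a unit vector $e$, put $N=I-B^{-1}A$ and $M(t)=A-(1-t)B=B(tI-N)$. Define scalars $a_j$ and vectors $p_j$ by
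\[
X(t)=\det M(t)=\sum_{j=0}^na_jt^{n-j},\qquad
Q(t)=\adj(M(t))Be=\sum_{j=0}^{n-1}p_jt^{n-1-j},
\]
and set $p_n=0$. The identity $(tI-N)Q=Xe$ gives
\begin{equation}\label{chain}
a_0=\det B,\qquad p_0=a_0e,\qquad Np_j=p_{j+1}-a_{j+1}e\quad(0\le j<n).
\end{equation}
We also write
\[
w=\frac{Be}{e^\top Be},\qquad \hat w=\frac{Ae}{e^\top Ae},\qquad v=w-\hat w,
\]
so that $w^\top e=1$ and $v^\top e=0$. The BFGS update acts on the two polynomials in a simple way.

\begin{lemma}\label{lem-poly}
Let $\bar B=\mathcal U(B,e,Ae)$ and $\bar M(t)=A-(1-t)\bar B$. Then
\[
\det\bar M=t\bigl(X+(1-t)w^\top Q\bigr),\qquad
\adj(\bar M)(B-A)e=tQ-\bigl(X+(1-t)v^\top Q\bigr)e.
\]
\end{lemma}

\begin{proof}
Let $M'=M+(1-t)Bew^\top$. The rank-one update formulas give
\[
\det M'=X+(1-t)w^\top Q,\qquad \adj(M')Be=Q.
\]
Also $M'e=Ae$, so $\adj(M')Ae=(\det M')e$ and
\[
\bar M=M'-(1-t)Ae\hat w^\top=M'\bigl(I-(1-t)e\hat w^\top\bigr).
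\]
The last factor has determinant $t$ and adjugate $tI+(1-t)e\hat w^\top$. This proves the first identity. Applying this adjugate to $Q-(\det M')e$ proves the second.
\end{proof}

We will follow runs along which $a_1,p_1,a_2,p_2,\dots$ have successively smaller orders of magnitude. Their exponents are built from
\[
\theta_j=1+\tau^2+\dots+\tau^{2j-2},\qquad \omega=1/(\tau-1).
\]
For $1\le j<n$,
\begin{equation}\label{exp1}
1+\tau\theta_j<\theta_{j+1}\le2+\tau+\tau\theta_j,
\end{equation}
with equality on the right exactly when $j=n-1$ in case (a). Indeed, $\theta_{j+1}-\tau\theta_j=(1+\tau^{2j+1})/(1+\tau)$, and $\tau^{2n-1}<3$ in cases (b) and (c). The equations for $\tau$ also give
\begin{equation}\label{exp2}
\omega=\theta_n\ \text{ in case (b)},\qquad \omega=\tau\theta_n\ \text{ in case (c)}.
\end{equation}

For a state $(x,B)$ of Algorithm 1 with step $s$, let $r=\|s\|$ and $e=s/r$. Let $\Lambda$ be the vector with coordinates
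\[
\lambda=-\log r,\qquad \xi_j=-\log|a_j|,\qquad \pi_j=-\log\|p_j\|\qquad(1\le j<n).
\]
In case (c) it has the further coordinate $\xi_n=-\log|a_n|$. In the other cases $\xi_n$ is only an abbreviation, for $2\xi_1+\pi_1+\pi_{n-1}$ in case (a) and for $\lambda$ in case (b). Define a linear map $\mathcal T$ by
\begin{equation}\label{T}
\lambda^+=\lambda+\xi_1,\qquad \xi_j^+=\pi_j,\qquad \pi_j^+=\xi_{j+1}-\xi_1\qquad(1\le j<n),
\end{equation}
together with $\xi_n^+=\lambda$ in case (c). Let $\Lambda_*$ be the vector with $\lambda=\omega$, $\xi_j=\theta_j$ and $\pi_j=\tau\theta_j$.

\begin{lemma}\label{lem-T}
We have $\mathcal T\Lambda_*=\tau\Lambda_*$, and $\tau^{-k}\mathcal T^k$ converges as $k\to\infty$.
\end{lemma}

\begin{proof}
The first statement follows from $\omega+1=\tau\omega$, $\theta_{j+1}-1=\tau^2\theta_j$, \eqref{exp2}, and the equality case of \eqref{exp1}. For the second, take any orbit of $\mathcal T$ and put $\zeta_k=\xi_1(k)=\lambda(k+1)-\lambda(k)$. By \eqref{T}, $\xi_{j+1}(k)=\zeta_k+\xi_j(k+2)$. Hence
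\begin{equation}\label{shift}
\xi_j(k)=\zeta_k+\zeta_{k+2}+\dots+\zeta_{k+2j-2}\qquad(1\le j\le n).
\end{equation}
In particular, $\xi_n(k)+\xi_n(k+1)=\lambda(k+2n)-\lambda(k)$. Inserting the rule for $\xi_n$ in cases (a), (b) and (c) gives, respectively,
\begin{gather*}
\zeta_{k+2n-1}=\zeta_{k+2}+3\zeta_{k+1}+\zeta_k,\\
\lambda(k+2n)=\lambda(k+1)+2\lambda(k),\qquad
\lambda(k+2n+1)=2\lambda(k+1)+\lambda(k).
\end{gather*}
Each recurrence has $\tau$ as its simple dominant root, so $\tau^{-k}\zeta_k$ converges. By \eqref{T}, \eqref{shift} and $\tau>1$, the same is true of every coordinate divided by $\tau^k$.
\end{proof}

Given $\eta>0$ and $0<\varepsilon<1$, call a state \emph{$\varepsilon$-admissible} if
\[
\max\Bigl\{\|x-x^*\|,\ \|B-B_*\|,\ \min_\pm\|e\pm e_*\|\Bigr\}\le\eta,\qquad
\|\Lambda-\log(1/\varepsilon)\Lambda_*\|\le\eta\log(1/\varepsilon),
\]
and, in cases (a) and (b), $|a_n|\le\varepsilon^{\theta_n+1}$.

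\begin{lemma}\label{lem-step}
There are $\eta,\sigma>0$ such that, for all small $\varepsilon$, the successor of every $\varepsilon$-admissible state is well defined and satisfies
\[
\Lambda_+=\mathcal T\Lambda+O(1),\qquad
\|x_+-x^*\|+\|B_+-B\|+\min_\pm\|e_+\pm e\|+\|Ne\|+\frac{r_+}{r}=O(\varepsilon^\sigma).
\]
In cases (a) and (b), $a_n^+=0$. The implied constants do not depend on $\varepsilon$ or on the state.
\end{lemma}

\begin{proof}
Write $U\ll V$ if $\|U\|=O(\varepsilon^\sigma\|V\|)$. The quantities $r$, $|a_j|$ and $\|p_j\|$ recorded in $\Lambda$ are powers of $\varepsilon$ with exponents within $\eta$ of $\omega$, $\theta_j$ and $\tau\theta_j$. We use only finitely many strict inequalities between exponents. For small $\eta$ and $\sigma$, each of them gives a relation $\ll$. In particular, by \eqref{exp1},
\begin{equation}\label{hier}
p_j\ll a_j\ll1,\qquad \|p_{j+1}\|+|a_{j+1}|\ll|a_1|\,\|p_j\|\qquad(1\le j<n).
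\end{equation}
In cases (b) and (c), \eqref{exp2} also gives $r\ll p_{n-1}$.

\textbf{Step 1.} We estimate $w^\top p_j$ and $v^\top p_j$ for $1\le j<n$. Write $p_j=c_je+p_j'$ with $c_j=w^\top p_j$, so that $p_j'\in w^\perp$. By \eqref{chain},
\begin{equation}\label{transv}
Np_j'=-c_jNe+p_{j+1}-a_{j+1}e,\qquad a_0Ne=p_1-a_1e.
\end{equation}
Thus $\|Ne\|\asymp|a_1|$. For small $\eta$, the matrix $N$ is uniformly bounded below on $w^\perp$, because $\ker N_*=\R e_*$ and $w^\top e=1$. So \eqref{hier} and \eqref{transv} give $\|p_j'\|=O(|a_1|\|p_j\|)$, and hence
\begin{equation}\label{wp}
|w^\top p_j|\asymp\|p_j\|.
\end{equation}
Dividing the first equation of \eqref{transv} by $c_j$ gives $N(p_j'/c_j)+Ne\ll a_1$. Therefore the vectors $p_j'/c_j$ have norms $\asymp|a_1|$, while their pairwise differences are $\ll a_1$. Using $Ae=Be-BNe$ and $e^\top Bp_j'=0$, we obtain
\begin{equation}\label{vp}
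v^\top p_j=-\frac{(p_j')^\top Ae}{e^\top Ae}=\frac{(p_j')^\top Bp_1'}{a_0\,e^\top Ae},
\qquad\text{so}\qquad
|v^\top p_j|\asymp a_1^2\|p_1\|\|p_j\|.
\end{equation}
By \eqref{exp1}, it follows that $v^\top p_j\ll a_{j+1}$ for $1\le j\le n-2$. Also $v^\top p_0=0$.

\textbf{Step 2.} We compare the actual step with Lemma~\ref{lem-poly}. For small $\eta$ we have $\|x-x^*\|\asymp\|F(x)\|\asymp r$, so $y/r=Ae+O(r)$. Hence $y^\top s>0$ and $B_+=\bar B+O(r)$. Since $\mathcal U(B,e,Be)=B$, we also have $\bar B=B+O(\|Ne\|)$. The quantities $\|x_+-x^*\|$, $r_+$, $\mu$ and $\mu_+$ are all $O(r)$, and
\begin{equation}\label{next}
B_+s_+/r=(B-A)e+(Ae-y/r)+\mu e-\mu_+s_+/r=(B-A)e+O(r).
\end{equation}
Put $z=r_+/r$. Comparing coefficients in Lemma~\ref{lem-poly} gives, for $0\le j<n$,
\begin{align}
a_j^+&=a_{j+1}+w^\top p_j-w^\top p_{j+1}+O(r),\label{reca}\\
zp_j^+&=p_{j+1}-(a_{j+1}+v^\top p_j-v^\top p_{j+1})e+O(r).\label{recp}
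\end{align}
Here $zp_j^+$ denotes the corresponding coefficient of $\adj(M_+)B_+s_+/r$, and the $O(r)$ terms vanish in case (a). By \eqref{hier}, \eqref{wp} and \eqref{vp},
\[
|a_j^+|\asymp\|p_j\|\quad(1\le j<n),\qquad
zp_j^++a_{j+1}e\ll a_{j+1}\quad(0\le j\le n-2).
\]
Since $zp_0^+=(\det B_+)s_+/r$, the case $j=0$ shows that $s_+\ne0$, $z\asymp|a_1|$, and $e_+=\pm e+O(\varepsilon^\sigma)$. This proves all assertions except those about $p_{n-1}^+$ and $a_n^+$.

\textbf{Step 3.} In cases (a) and (b) we have $B_+=\bar B$ and $(A-B_+)e=0$, so $a_n^+=0$.

In case (a), the equality in \eqref{exp1} and the bound on $a_n$ give $a_n\ll v^\top p_{n-1}$. By \eqref{recp} and \eqref{vp}, $z\|p_{n-1}^+\|\asymp a_1^2\|p_1\|\|p_{n-1}\|$.

In case (b), \eqref{next} and Lemma~\ref{lem-poly} at $t=0$ give
\[
zp_{n-1}^+=-(a_n+v^\top p_{n-1})e+\adj(A-B_+)(\mu e-\mu_+ze_+).
\]
The first term is $\ll r$ by \eqref{exp1}, \eqref{exp2} and \eqref{vp}. Also $\mu\asymp r$ and $\mu_+z\ll r$. For small $\eta$, Lemma~\ref{lem-jordan}(ii) then gives $z\|p_{n-1}^+\|\asymp r$.

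In case (c), both $r$ and $v^\top p_{n-1}$ are $\ll a_n$. So \eqref{recp} gives $z\|p_{n-1}^+\|\asymp|a_n|$. Moreover $x_+-x^*=O(r_+)=o(r)$, and Taylor expansion at $x^*$ gives
\[
y-As=-\tfrac12r^2F''(x^*)[e,e]+o(r^2),
\]
uniformly over admissible states. By the secant equation,
\[
a_n^+e=\adj(A-B_+)(A-B_+)e=\tfrac r2\adj(A-B_+)F''(x^*)[e,e]+o(r).
\]
Lemma~\ref{lem-jordan}(ii) now yields $|a_n^+|\asymp r$. Taking logarithms in these estimates gives the remaining coordinates of $\Lambda_+=\mathcal T\Lambda+O(1)$.
\end{proof}

\begin{theorem}\label{thm-local}
Let $C=\R^n$ and let Assumption~\ref{ass} hold. There is a nonempty open set of pairs $(x_0,B_0)$ with $B_0\succ0$ from which Algorithm 1 does not terminate and has the following properties.
\begin{description}
\item[(i)] $x_k\to x^*$ with Q-order exactly $\tau$.
\item[(ii)] $B_k\to B_\infty\succ0$, and $I-B_\infty^{-1}A$ is nilpotent of rank $n-1$.
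\item[(iii)] Condition \eqref{DM} holds with $\delta_k\to0$, and both tests \eqref{tests} are passed at every iteration.
\end{description}
In particular, for $\nu=1$ these are runs of IRQN in which every step is a unit step.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that the map
\[
\Psi(B,e)=(a_1,\dots,a_n,\ w^\top p_1,\dots,w^\top p_{n-1}),
\]
defined for $B\succ0$ and $\|e\|=1$, has a surjective derivative at its zero $(B_*,e_*)$.

The first $n$ components depend only on $H=B^{-1}$. Since $\adj(tI-N_*)=\sum_{j=1}^nt^{n-j}N_*^{j-1}$, their differentials are $da_j=a_0\tr(AN_*^{j-1}\,dH)$. These are linearly independent on symmetric matrices $dH$ by Lemma~\ref{lem-jordan}(iii).

For $B=B_*$, \eqref{chain} gives $p_j=a_0N_*^je$. So the differentials of the other components with respect to $e$ are $a_0w^\top N_*^j\,de$, for $1\le j<n$. The range of $N_*^{n-1}$ is $\R e_*$, so $w^\top N_*^{n-1}\ne0$, and these functionals are independent. They vanish on $e_*$ and hence remain independent on the tangent space $e_*^\perp$. The derivative is block triangular, so it is surjective.

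\textbf{Step 2.} By Step 1, for small $\varepsilon$ we can choose $(B_0,e_0)$, tending to $(B_*,e_*)$ as $\varepsilon\to0$, with
\[
a_j=\varepsilon^{\theta_j},\qquad w^\top p_j=\varepsilon^{\tau\theta_j}\qquad(1\le j<n).
\]
We also prescribe $a_n=0$ in cases (a) and (b), and $a_n=\varepsilon^{\theta_n}$ in case (c). Since $Ne_0\to0$ and $p_n=0$, the first equation of \eqref{transv} gives $\|p_j\|\sim\varepsilon^{\tau\theta_j}$ by downward induction on $j$.

Put $r_0=\varepsilon^\omega$. By contraction, the equation $\mu_0=\nu r_0\|(B_0+\mu_0I)e_0\|$ has a nonnegative solution $\mu_0=O(r_0)$. The inverse function theorem gives $x_0=x^*+O(r_0)$ with $F(x_0)=-r_0(B_0+\mu_0I)e_0$. The state $(x_0,B_0)$ has step $r_0e_0$. With $L=\log(1/\varepsilon)$ and $\varepsilon$ small, it satisfies
\begin{equation}\label{start}
\|\Lambda_0-L\Lambda_*\|<1,\qquad
\max\{\|x_0-x^*\|,\|B_0-B_*\|,\|e_0-e_*\|\}<\eta/2,
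\end{equation}
and $|a_n|<\varepsilon^{\theta_n+1}$ in cases (a) and (b). These strict inequalities define the required open set.

\textbf{Step 3.} Start anywhere in this set. We show by induction that the $k$th state is $\varepsilon^{\tau^k}$-admissible. If this holds at all indices below $k$, then Lemma~\ref{lem-step} gives uniformly bounded vectors $\beta_i$ with
\begin{equation}\label{duhamel}
\tau^{-k}\Lambda_k=(\mathcal T/\tau)^k\Lambda_0+\sum_{i<k}\tau^{-i-1}(\mathcal T/\tau)^{k-1-i}\beta_i .
\end{equation}
By Lemma~\ref{lem-T} and \eqref{start}, $\|\tau^{-k}\Lambda_k-L\Lambda_*\|\le L_0$ for a constant $L_0$ independent of $k$ and $\varepsilon$. The total changes in $B$ and in $\pm e$ up to step $k$ are $O(\sum_{i\ge0}\varepsilon^{\sigma\tau^i})$. Choose $\varepsilon$ so small that $L_0\le\eta L$ and these changes are below $\eta/2$. The conditions on $x_k$ and $a_n$ follow directly from Lemma~\ref{lem-step}. This closes the induction.

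By Lemma~\ref{lem-T} and dominated convergence in \eqref{duhamel}, $-\tau^{-k}\log r_k$ converges. Its limit is at least $L\omega-L_0$, which is positive for small $\varepsilon$. Since $\|x_k-x^*\|\asymp r_k$, this proves (i).

The increments of $B_k$ are summable, so $B_k$ has a limit within $\eta$ of $B_*$. All coefficients $a_1,\dots,a_n$ tend to zero, so $I-B_\infty^{-1}A$ is nilpotent. Its rank is $n-1$ because it is close to $N_*$. This proves (ii).

Finally, $(B_k-A)e_k=B_kN_ke_k\to0$ and $F'(x_k)\to A$, which gives \eqref{DM}. Uniformly in $k$, the numbers $\|F(x_{k+1})\|/\|F(x_k)\|$ and $\mu_k$ tend to zero with $\varepsilon$, while $y_k^\top s_k/\|s_k\|^2$ stays bounded away from zero. Hence \eqref{tests} holds for small $\varepsilon$.
\end{proof}

\begin{remark}\label{rem-poly}
Let $C$ be polyhedral, and suppose that $-F(x^*)$ lies in the relative interior of $N_C(x^*)$. Let the columns of $Z$ be an orthonormal basis of $N_C(x^*)^\perp$, and suppose that $\tilde F(\tilde x)=Z^\top F(x^*+Z\tilde x)$ satisfies Assumption~\ref{ass}. Then part (i) of Theorem~\ref{thm-local} and the tests \eqref{tests} hold for a relatively open set of initial data with $x_0$ on the face $C\cap(x^*+\operatorname{range}Z)$. Here $n$ is replaced by the dimension of this face.

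Indeed, on the face near $x^*$ the normal cone is constant, and $\mu_k$ and $f_\alpha$ equal their unconstrained counterparts for $\tilde F$. For steps in the face, $Z^\top B_kZ$ follows the BFGS update for $\tilde F$. Along the runs above, $\tr B_k=O(k+1)$ by \eqref{trdet}, so $(B_k+\mu_kI)s_k$ is uniformly small. Thus $-F(x_k)-(B_k+\mu_kI)s_k$ lies in $\ker Z^\top$ near $-F(x^*)$, and hence in $N_C(x_{k+1})$. The reduced steps therefore solve \textbf{S2}.
\end{remark}

\section{Numerical Examples}

Let $C=\R^2$, $\nu=0$ and $F(x)=Ax$ with $A=\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$, so that $\phi=\pi/4$.

\textbf{Ex 1.} Take $x_0=(-\frac12,\frac12)^\top$ and $B_0=I$. Table~\ref{tab} lists the residuals, evaluated from the first iterates and the recurrences of Lemma~\ref{lem-plane}. After a nonmonotone phase they follow case (iii) of Theorem~\ref{thm-plane}.

\begin{table}[ht]
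\centering\small
\caption{Residuals in Ex 1}\label{tab}
\begin{tabular}{cccccccccccc}
\toprule
$k$&0&1&2&3&4&5&6&7&8&9&10\\
\midrule
$\|F(x_k)\|$&1&1&2.2&2&8.9&3.0&0.95&9.7e-3&1.7e-7&2.5e-19&4.8e-48\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Ex 2.} Take $x_0=(0,1)^\top$ and $B_0=\left(\begin{smallmatrix}1&-1\\-1&3\end{smallmatrix}\right)$. These data correspond to the fixed point $(0,1)$ of $\Phi$. We get $x_1=(1,1)^\top$, $x_2=(2,0)^\top$, and $\|x_k\|=2^{k/2}$ for all $k$. This run diverges, although almost every perturbation of its initial data converges with Q-order $1+\sqrt2$.

\section{Conclusion}

A symmetric Jacobian is not necessary for superlinear convergence of BFGS. The matrices can approach a limit for which the error matrix is nilpotent, and this yields Q-orders greater than one without any line search. Under Assumption~\ref{ass}, the hypothesis \eqref{DM} of \cite{YLH} is realized by BFGS on an open set of initial data in every dimension. For unregularized affine equations in the plane it is realized almost everywhere.

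Two questions remain. We do not know whether the behavior in Theorem~\ref{thm-local}, case (a), occurs for almost all initial data when $n\ge3$. Also, the threshold of asymmetry for convergence from all initial data, uniformly over $n$ and $C$, lies between $0.45$ and $1/\sqrt3$ by Theorem~\ref{thm-linear} and Remark~\ref{rem-sharp}, and we have determined it only for $C=\R^2$.

\end{document}
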